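# Clustering in the Boolean Hypercube Beyond the Johnson Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A point $z\in\{-1,1\}^n$ is a $(\delta,\varepsilon)$-center of a set $X\subseteq\{-1,1\}^n$ if it has correlation at least $\varepsilon$ with a $\delta$ fraction of $X$. Using the Johnson bound, Dinur and Goldenberg showed that when such a center exists, a center of margin $\varepsilon^2$ can be found efficiently. They asked how hard it is to reach a margin $\varepsilon'\gg\varepsilon^2$ on a nontrivial fraction of the points.

We improve the exponent, with no assumption on the arrangement of the points, at the price of a polynomial loss in $\delta$. For all fixed $p\ge2$, $t\ge1$ and $\gamma>0$, and for small $\varepsilon$ and $\delta\ge\varepsilon^t$, we give a randomized algorithm that runs in time $\mathrm{poly}(n,|X|,1/\varepsilon)$ and finds a $(\delta^p\varepsilon^5,\ \varepsilon^{4p/(3p-2)+\gamma})$-center. The exponent $4p/(3p-2)$ is below $2$ for every $p>2$, and tends to $4/3$.

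We also give evidence that $p=2$ is the exact threshold. For $p\le2$ and any fixed exponent below $2$, polynomials of degree $n^{\Omega(1)}$ fail to solve the associated distinguishing problem when $t$ is a large enough constant.

## 1 Introduction

Consider $N$ points in the Boolean hypercube. A small fraction of them lean slightly towards a hidden string, and an adversary places the others. We would like to find a string towards which many of the points lean. Throughout, $\langle x,y\rangle=\frac1n\sum_i x_iy_i$, and sets of points may contain repetitions.

**Definition 1.1** ([DG13])**.** Let $X\subseteq\{-1,1\}^n$ have $N$ points. The *cluster* of $z\in\{-1,1\}^n$ at *margin* $\varepsilon$ is
$$C_\varepsilon(z)=\{x\in X:\langle x,z\rangle\ge\varepsilon\}.$$
If $|C_\varepsilon(z)|\ge\delta N$, then $z$ is a *$(\delta,\varepsilon)$-center*, and $X$ is *$(\delta,\varepsilon)$-centered*.

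Dinur and Goldenberg [DG13] gave two algorithms for small $\delta$. The first preserves $\delta$ and $\varepsilon$ almost exactly, but takes time exponential in $1/\varepsilon^2$. The second is meant for polynomially small $\varepsilon$. By the Johnson bound [Joh62], some data point is itself a $(\delta\cdot\mathrm{poly}(\varepsilon),\varepsilon^2)$-center, so one can try them all. Their first open question asks how hard it is to find a $(\delta',\varepsilon')$-center with $\varepsilon'\gg\varepsilon^2$ and nontrivial $\delta'$.

The value $\varepsilon^2$ is a natural barrier. Two independent noisy copies of $z$ have correlation only about $\varepsilon^2$ with each other. Optimizing the second moment $\mathbb E_x\langle x,y\rangle^2$ guarantees margin $\Omega(\sqrt\delta\,\varepsilon)$, which is no better once $\delta\le\varepsilon^2$. We show that the barrier can be passed in polynomial time whenever $\delta$ and $\varepsilon$ are fixed inverse powers of $n$.

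### 1.1 Upper Bounds

Our main result is a tradeoff between the size of the output cluster and its margin. For $p\ge2$ let
$$\kappa(p)=\frac{4p}{3p-2}.$$

**Theorem 1.2** (Main result)**.** *For every $0<\gamma\le1/4$ there is $\varepsilon_0>0$ such that the following holds. Let $p\ge2$, $t\ge1$, $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^t\le\delta\le1$. There is a randomized algorithm that, given a $(\delta,\varepsilon)$-centered set of $N$ points in $\{-1,1\}^n$, outputs a*
$$\big(\delta^p\varepsilon^5,\ \varepsilon^{\kappa(p)+\gamma}\big)\text{-center}$$
*with probability at least $1-2^{-n}$. Its running time is $\mathrm{poly}(n,N)\cdot(1/\varepsilon)^{O(pt^3/\gamma)}$.*

We have $\kappa(2)=2$, $\kappa(6)=3/2$, and $\kappa(p)\to4/3$. So for inverse polynomial $\delta$ and $\varepsilon$, a $(\mathrm{poly}(\delta\varepsilon),\varepsilon^{4/3+\gamma})$-center can be found in polynomial time, for every fixed $\gamma>0$.

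The fraction $\delta^p\varepsilon^5$ depends on neither $N$ nor $n$. If the promised cluster has $N^{1-\alpha}$ points, then ours has at least $\varepsilon^5N^{1-p\alpha}$. The guarantee is therefore informative only when $N$ is well above $\delta^{-p}$. Section 1.2 gives evidence that a restriction of this kind is necessary.

Here is the idea of the proof. Let $\eta$ be the target margin. View the points as unit vectors, and let $T=\mathbb E_{x\in X}\,x^{\otimes k}$ for a suitable even $k$. If no data point is a good center, then $\|T\|^2=\mathbb E\langle x,x'\rangle^k\lesssim\eta^k$. The Johnson argument compares $\|T\|$ with $T(z,\dots,z)\ge\delta\varepsilon^k$, and gets $\eta\gtrsim\varepsilon^2$.

We evaluate $T$ instead on $k$ *independent points of the cluster*. Since $k$ is even, the outliers cannot cancel the contribution of the cluster, and the expected value is at least $\delta\varepsilon^{2k}$. Now insert these points one at a time. If the second moment reveals no center, then inserting a typical point of $X$ shrinks the norm of any tensor by a factor of about $\eta$. If cluster points did the same, we would get
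$$\delta\varepsilon^{2k}\lesssim\eta^{k}\cdot\eta^{k/2},$$
which is false for large $k$ when $\eta\ll\varepsilon^{4/3}$. Hence some partial contraction of $T$ responds much more strongly to the cluster than to $X$.

This contraction need not yield a Boolean center. It may be concentrated on a few coordinates, and then rounding it to the hypercube destroys its margin. We therefore use it only to select a subset $Y\subseteq X$, and we start again inside $Y$. The selection increases the potential $|C\cap Y|^2/|Y|$, where $C$ is the cluster. This bounds the number of rounds, and it keeps $Y$ large enough to give an improvement for every $p>2$.

The algorithm also has a list version, which covers all clusters at once.

**Theorem 1.3.** *Let $\gamma,p,t,\varepsilon$ be as in Theorem 1.2, and let $0<\tau,\delta\le1$ satisfy $\tau\delta\ge\varepsilon^t$. Put $\eta=\varepsilon^{\kappa(p)+\gamma}$ and $\delta'=(\tau\delta)^p\varepsilon^5$. Given any $X$, a randomized algorithm running in time $\mathrm{poly}(n,N)\cdot(1/\varepsilon)^{O(pt^3/\gamma)}$ outputs a list $L$ of at most $1/\delta'$ points such that, with probability at least $1-2^{-n}$:*

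- *Every member of $L$ is a $(\delta',\eta)$-center.*
- *For every $(\delta,\varepsilon)$-center $z$, all but a $\tau$ fraction of $C_\varepsilon(z)$ lies in $\bigcup_{y\in L}C_\eta(y)$.*

Unlike in the main theorem of [DG13], a cluster may be spread over several members of the list.

### 1.2 Lower Bounds

The Johnson algorithm is linear in $\delta$, while ours improves the margin only after losing more than a square. We give evidence that the square is necessary, by proving an unconditional lower bound against low-degree polynomials.

**Theorem 1.4.** *Fix $1<\kappa<2$, $1\le p<\kappa/(\kappa-1)$ and $b\ge0$. There are constants $t,c>0$ such that for all large $n$ there are $\varepsilon=n^{-\Theta(1)}$, $\delta\ge\varepsilon^t$, $N=\mathrm{poly}(n)$, and distributions $\mathcal P,\mathcal Q$ on $N$-tuples of points of $\{-1,1\}^n$ with the following properties:*

- *(Completeness:) With probability $1-o(1)$, $X\sim\mathcal P$ has a $(\delta,\varepsilon)$-center.*
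- *(Soundness:) With probability $1-o(1)$, $X\sim\mathcal Q$ has no $(\delta^p\varepsilon^b,\varepsilon^\kappa)$-center.*
- *(Indistinguishability:) Every polynomial $F$ of degree at most $n^c$ in the $nN$ input bits satisfies*
$$|\mathbb E_{\mathcal P}F-\mathbb E_{\mathcal Q}F|\le o(1)\sqrt{\mathrm{Var}_{\mathcal Q}F}.$$

Centers are easy to verify, so an algorithm that finds $(\delta^p\varepsilon^b,\varepsilon^\kappa)$-centers distinguishes $\mathcal P$ from $\mathcal Q$. When $p\le2$, the theorem applies to every $\kappa\in(1,2)$. Thus our two bounds agree on where the Johnson exponent stops being optimal:

| Output fraction, up to $\mathrm{poly}(\varepsilon)$ | $\delta^2$ | $\delta^3$ | $\delta^6$ | $\delta^p$, $p\to\infty$ |
|---|---|---|---|---|
| Margin exponent achieved, up to $\gamma$ | $2$ | $12/7$ | $3/2$ | $4/3$ |
| Low-degree lower bound on the exponent | $2$ | $3/2$ | $6/5$ | $1$ |

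Theorem 1.4 concerns a restricted class of tests, and low-degree predictions are known to fail for some problems [JV26]. Three questions remain:

- Can margin $\varepsilon^{1+\gamma}$ be reached on a $\mathrm{poly}(\delta\varepsilon)$ fraction of the points?
- Can the running time be made polynomial in $1/(\delta\varepsilon)$, with an exponent independent of $t$? Our bound is quasi-polynomial when $t$ is unbounded.
- Does hardness for all $p<2$ follow from a worst-case assumption?

### 1.3 Related Work

#### 1.3.1 Upper Bounds

To our knowledge, the exponent $2$ of [DG13] was the best known in polynomial time for polynomially small $\varepsilon$ and $\delta\le\varepsilon^2$. Core-set methods [BHPI02] take time exponential in a power of $1/\varepsilon$. Algorithms for list-decodable mean estimation [CSV17, KS17, DKS18, DHPT25] assume that the inliers have bounded covariance, certifiably bounded moments, or a subgaussian law. We assume nothing about them beyond their margin.

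The closest work in technique concerns the $2\to q$ norm [BBH+12], which is the problem of maximizing the $q$-th moment of the data over real unit vectors. Guth, Maldague and Urschel [GMU25] use the data points and a top singular vector as candidate directions. Hopkins and Tiegel [HT26] add partial contractions of the moment tensor, analyze them through Frobenius norms, and obtain an $n^{1/4-1/(2q)}$-approximation. Partial contractions appear earlier in [KN08].

For $\delta\le n^{-1/2}$, the guarantee of [HT26] exceeds the correlation $n^{-1/2}$ of a random direction only when $\varepsilon\ge n^{-1/4}$. This is again the Johnson threshold, and the direction found is not Boolean. The margin in Theorem 1.2 exceeds $n^{-1/2}$ already for $\varepsilon=n^{-3/8+\gamma}$, when $p$ is large.

Our candidate list is a Boolean analogue of the one in [GMU25], and we bound $\|T\|$ in the spirit of [HT26]. Passing to a subset where a hidden set is denser is also a familiar method. Examples are the multifilter of [DKS18] and the sifting argument of Kelley and Meka [KM23]. What we add is the contraction of $T$ with many independent cluster points, and its use as a source of density increments.

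#### 1.3.2 Lower Bounds

The hardness results of [DG13] are worst-case, with a gap of at most a factor of about $2$ in the margin. The proof of Theorem 1.4 adapts known methods to the hypercube. It uses the moment-matching construction of Diakonikolas, Kane and Stewart [DKS17], and a low-degree calculation of the kind found in [DKWB21, MW21].

**Organization of the paper:** Section 2 collects the facts that we quote. Section 3 describes the algorithm and proves Theorems 1.2 and 1.3. Section 4 proves Theorem 1.4.

## 2 Preliminaries

We need Nesterov's rounding theorem together with its dual certificate.

**Lemma 2.1** ([Nes98]; see also [AN06])**.** *Let $\Sigma$ be a rational positive semidefinite $n\times n$ matrix with unit diagonal. In randomized polynomial time one can compute $d\in\mathbb Q^n$ and $y_0\in\{-1,1\}^n$ such that $\Sigma\preceq\mathrm{diag}(d)$ always holds, and with probability at least $1/2$,*
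$$\sum_i d_i\le2\,y_0^{\mathsf T}\Sigma y_0 .$$

To obtain this form, let $V$ be the common value of the dual programs $\max\{\mathrm{tr}(\Sigma Z):Z\succeq0,\ Z_{ii}=1\}$ and $\min\{\sum_id_i:\mathrm{diag}(d)\succeq\Sigma\}$. Solve both to within a factor $1.01$. By [Nes98], hyperplane rounding gives a sign vector of expected value at least $\frac2\pi V/1.01>0.63V$. Its value never exceeds $V$, so it exceeds $0.505V$ with constant probability. A constant number of repetitions suffices.

The next fact is a consequence of hypercontractivity. Norms of functions are taken under the uniform distribution.

**Lemma 2.2** ([O'D14, Theorem 9.22])**.** *If $P:\{-1,1\}^n\to\mathbb R$ has degree at most $r$, then $\|P\|_2\le e^r\|P\|_1$.*

**Lemma 2.3** (Hoeffding bound)**.** *The average of $m$ independent random variables in $[-1,1]$ exceeds its mean by $s$ or more with probability at most $e^{-ms^2/2}$. The same bound holds for the lower tail.*

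**Notation.** We write $u\cdot v$ for the unnormalized inner product and $x\circ y$ for the coordinatewise product. The norm $\|T\|$ of a vector or tensor is the Euclidean norm of its entries. Expectations over a set are uniform.

## 3 Upper Bounds: passing the Johnson bound

### 3.1 Finding One Center (Proof of Theorem 1.2)

We prove a version with explicit parameters. In it, $\eta$ is the target margin and $B$ controls the progress made in one round.

**Theorem 3.1** (Quantitative Version of Theorem 1.2)**.** *Let $0<\delta,\varepsilon\le1$, $p\ge2$, $B\ge2$ and $0<\eta\le1/2$. Put $\ell=\lceil\log_2(1/\eta)\rceil$, and assume*
$$16B\ell\,\eta^{3/2-1/p}\le\varepsilon^2. \tag{1}$$
*Let $K$ be the least positive even integer with $\eta^{K/p}\le\delta$, and let $R=1+\big\lfloor\frac{\log(1/\delta)}{2\log B}\big\rfloor$. Given a $(\delta,\varepsilon)$-centered set, one can find a $(\delta^p\eta^2/2,\ \eta)$-center, with probability at least $1-2^{-n}$, in time $\mathrm{poly}(n,N)\cdot(\delta\eta)^{-O(KR)}$.*

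*Proof of Theorem 1.2 using Theorem 3.1.* Take $\eta=\varepsilon^{\kappa(p)+\gamma}$ and $B=\varepsilon^{-\gamma/2}$. Since $\kappa(p)(3/2-1/p)=2$ and $3/2-1/p\ge1$, the left side of (1) is at most $16\ell\,\varepsilon^{2+\gamma/2}$. Also $\varepsilon^{9/4}\le\eta\le\varepsilon$, so $\ell=O(\log(1/\varepsilon))$. Hence for $\varepsilon\le\varepsilon_0(\gamma)$, condition (1) holds, $B\ge2$, and $\eta^2/2\ge\varepsilon^5$. The running time follows from $K\le pt+2$, $R\le1+t/\gamma$ and $\delta\eta\ge\varepsilon^{t+3}$. ■

The algorithm keeps a current set $Y\subseteq X$ and uses the following objects.

**Weights.** Apply Lemma 2.1 to $\Sigma=\mathbb E_{x\in Y}\,xx^{\mathsf T}$, obtaining $d$ and $y_0$. Note that $d_i\ge\Sigma_{ii}=1$. Define
$$\bar d=\frac1n\sum_id_i,\qquad w_i=\frac{\bar d}{\bar d+d_i}\in(0,1),\qquad u(x)=\Big(\sqrt{w_i/n}\;x_i\Big)_{i\le n}.$$
Then $\|u(x)\|\le1$ and $u(x)\cdot u(x')=\langle x,w\circ x'\rangle$.

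**Candidates.** For $\theta\in[-1,1]$, let $\sigma^\theta$ be the sign vector with $\sigma^\theta_i=1$ exactly when $w_i\ge\theta$. There are at most $n+1$ such vectors, and their average over a uniform $\theta$ is $w$. Let
$$L(Y)=\{\pm y_0\}\ \cup\ \{\pm\,\sigma^\theta\circ x:\ x\in Y,\ \theta\in[-1,1]\}.$$

**Contractions.** Given $k$ and a tuple $a=(a_1,\dots,a_j)\in Y^j$ with $0\le j\le k$, let
$$T_a=\mathbb E_{x\in Y}\Big[\prod_{i=1}^j\big(u(x)\cdot u(a_i)\big)\;u(x)^{\otimes(k-j)}\Big].$$
Thus $T_\emptyset$ is the $k$-th moment tensor, and $T_{(a,x)}$ is obtained by contracting one index of $T_a$ with $u(x)$. When $j=k$, $T_a$ is a number. For $j<k$ define the *response* of $x$ to $a$ by
$$f_a(x)=\frac{\|T_{(a,x)}\|}{\|T_a\|},$$
with $f_a=0$ if $T_a=0$. Since $\|u(x)\|\le1$, we have $\|T_a\|\le1$ and $0\le f_a\le1$.

---

**Algorithm 1** Contract and Restrict

Input: a set $X$. Parameters: $\eta,\ell,K,R$ as in Theorem 3.1.

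Set $Y=X$. Perform $R$ rounds of the following steps, stopping early if $Y$ becomes empty.

1. Compute the weights of $Y$, and record the candidates $L(Y)$.
2. Choose uniformly, in this order, $k\in\{2,4,\dots,K\}$, $j\in\{0,\dots,k-1\}$, $a\in Y^j$ and $s\in\{2^{-1},\dots,2^{-\ell}\}$.
3. Replace $Y$ by $W=\{x\in Y:f_a(x)\ge s\}$.

Output the recorded candidate $y$ whose cluster $C_\eta(y)$ in $X$ is largest.

---

The tensors are never written down. Their norms are computed in rational arithmetic from
$$\|T_a\|^2=\mathbb E_{x,x'\in Y}\Big[\langle x,w\circ x'\rangle^{k-j}\prod_{i=1}^j\langle x,w\circ a_i\rangle\langle x',w\circ a_i\rangle\Big].$$
So one run takes time $\mathrm{poly}(n,N,K,R,\ell)$.

For the analysis, fix a $(\delta,\varepsilon)$-center $z$ and let $C=C_\varepsilon(z)$. For nonempty $Y\subseteq X$ define the density and the potential
$$\rho(Y)=\frac{|C\cap Y|}{|Y|},\qquad\Psi(Y)=\frac{|C\cap Y|^2}{|Y|}.$$
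The theorem rests on the following statement about a single round.

**Lemma 3.2.** *Suppose a round starts from a set $Y$ with $\rho(Y)\ge\delta$. With probability at least $(\delta\eta)^{5K}$, one of the following happens:*

1. *Some $y\in L(Y)$ satisfies $|C_\eta(y)\cap Y|\ge\frac12\eta^2\rho(Y)^p\,|Y|$.*
2. *The new set $W$ is nonempty, and $\Psi(W)\ge B^2\,\Psi(Y)$.*

*Proof of Theorem 3.1 using Lemma 3.2.* Initially,
$$\rho(Y)\ge\delta\quad\text{and}\quad\Psi(Y)\ge\delta^2N. \tag{2}$$
The second outcome of the lemma preserves (2), because it also gives
$$\rho(W)=\frac{\Psi(W)}{|C\cap W|}\ge\frac{B^2\,\Psi(Y)}{|C\cap Y|}=B^2\rho(Y).$$
As $B^{2R}\delta>1$, this outcome cannot occur in all $R$ rounds. So with probability at least $(\delta\eta)^{5KR}$, the first outcome occurs in some round whose starting set satisfies (2). That round records a point $y$ with
$$|C_\eta(y)|\ge\tfrac12\eta^2\rho(Y)^p|Y|=\tfrac12\eta^2\rho(Y)^{p-2}\,\Psi(Y)\ge\tfrac12\eta^2\delta^pN,$$
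where we used $p\ge2$. Run Algorithm 1 independently $\lceil n(\delta\eta)^{-5KR}\rceil$ times, and keep the best output. ■

It remains to prove the lemma.

*Proof of Lemma 3.2.* Write $\rho=\rho(Y)$ and $C_Y=C\cap Y$. With probability at least $1/2$, Step 1 produces $d$ and $y_0$ with $\sum_id_i\le2y_0^{\mathsf T}\Sigma y_0$. Fix such a pair.

Let $k$ be the least positive even integer with $\eta^{k/p}\le\rho$. Then $k\le K$. Moreover $\eta^{k-2}\ge\rho^p$, by minimality if $k>2$ and trivially if $k=2$. So if some $y\in L(Y)$ has $\Pr_{x\in Y}[\langle x,y\rangle\ge\eta]\ge\eta^k/2$, the first outcome holds.

Assume from now on that there is no such $y$. Since $L(Y)$ is closed under negation, each $y\in L(Y)$ has $\Pr_{x\in Y}[|\langle x,y\rangle|\ge\eta]\le\eta^k$. Inner products are bounded by $1$ in absolute value, so
$$\mathbb E_{x\in Y}\langle x,y\rangle^2\le2\eta^2\quad\text{and}\quad\mathbb E_{x\in Y}\langle x,y\rangle^k\le2\eta^k\qquad\text{for all }y\in L(Y). \tag{3}$$
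All tensors below are formed with this $k$. We first translate (3) into Euclidean terms.

**Claim 3.3.** *Let $m=\mathbb E_{x\in C_Y}u(x)$. Then*
$$\mathbb E_{x\in Y}\,u(x)u(x)^{\mathsf T}\preceq4\eta^2I,\qquad\|T_\emptyset\|^2\le2\eta^k,\qquad\|m\|^2\ge\varepsilon^2/2 .$$

*Proof.* By (3), $y_0^{\mathsf T}\Sigma y_0=n^2\,\mathbb E_{x\in Y}\langle x,y_0\rangle^2\le2\eta^2n^2$. Hence $\bar d\le4\eta^2n$. Using $\Sigma\preceq\mathrm{diag}(d)$ and $w_id_i\le\bar d$, we get
$$\mathbb E_{x\in Y}\,u(x)u(x)^{\mathsf T}\preceq\mathrm{diag}(w_id_i/n)\preceq4\eta^2I.$$

For the second bound, use $w=\mathbb E_\theta\,\sigma^\theta$, the convexity of the $k$-th power, and (3):
$$\|T_\emptyset\|^2=\mathbb E_{x,x'\in Y}\langle x,w\circ x'\rangle^k\le\mathbb E_{x',\theta}\ \mathbb E_{x}\langle x,\sigma^\theta\circ x'\rangle^k\le2\eta^k.$$

For the third, let $\zeta_i=z_i/\sqrt{nw_i}$. Then $u(x)\cdot\zeta=\langle x,z\rangle$, so $m\cdot\zeta\ge\varepsilon$. Also $\|\zeta\|^2=\frac1n\sum_i(1+d_i/\bar d)=2$. The bound follows from Cauchy–Schwarz. ■

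Consider $a\in Y^j$ with $j<k$. View $T_a$ as a matrix $M$ with $n$ columns, so that $T_{(a,x)}=Mu(x)$. The first bound of the claim gives $\mathbb E_{x\in Y}\|Mu(x)\|^2\le4\eta^2\|T_a\|^2$. Therefore
$$\mathbb E_{x\in Y}\,f_a(x)^2\le4\eta^2. \tag{4}$$
Set $A=4B\ell$, and call such a tuple $a$ *useful* if
$$\mathbb E_{x\in C_Y}\,f_a(x)\ge A\eta.$$
The next claim shows that useful tuples are not too rare.

**Claim 3.4.** *Let $a=(a_1,\dots,a_k)$ consist of independent uniform points of $C_Y$. With probability at least $\frac12\rho(\varepsilon^2/2)^k$, one of the prefixes $a_{\le j}=(a_1,\dots,a_j)$, $0\le j<k$, is useful.*

*Proof.* By independence,
$$\mathbb E_a\|T_a\|\ \ge\ \mathbb E_a T_a\ =\ \mathbb E_{x\in Y}\big(u(x)\cdot m\big)^k.$$
Since $k$ is even, we may drop the points outside $C_Y$ and apply Jensen's inequality to the rest. With Claim 3.3 this gives
$$\mathbb E_a\|T_a\|\ \ge\ \rho\,\big(\mathbb E_{x\in C_Y}u(x)\cdot m\big)^k=\rho\,\|m\|^{2k}\ \ge\ \rho\,(\varepsilon^2/2)^k. \tag{5}$$

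Let $I_j$ be the indicator that no prefix of length less than $j$ is useful. Thus $I_0=1$, $I_{j+1}\le I_j$, and $I_{j+1}$ is determined by $a_{\le j}$. Averaging over $a_{j+1}$ first, we have for $j<k$
$$\mathbb E\big[I_{j+1}\|T_{a_{\le j+1}}\|\big]=\mathbb E\Big[I_{j+1}\|T_{a_{\le j}}\|\cdot\mathbb E_{x\in C_Y}f_{a_{\le j}}(x)\Big]\le A\eta\cdot\mathbb E\big[I_j\|T_{a_{\le j}}\|\big].$$
Condition (1) says that $A\eta^{3/2}\le\eta^{1/p}\varepsilon^2/4$. Iterate the last inequality, and use Claim 3.3, $\eta^{k/p}\le\rho$ and $k\ge2$:
$$\mathbb E\big[I_k\|T_a\|\big]\le(A\eta)^k\cdot\sqrt2\,\eta^{k/2}\le\sqrt2\,\eta^{k/p}(\varepsilon^2/4)^k\le\tfrac12\rho\,(\varepsilon^2/2)^k. \tag{6}$$
Finally, $\|T_a\|\le1$, so $\Pr[I_k=0]\ge\mathbb E[(1-I_k)\|T_a\|]$. Subtracting (6) from (5) proves the claim. ■

Usefulness is defined by a first moment on the cluster, while (4) bounds a second moment on $Y$. This mismatch is what produces the square in the potential.

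**Claim 3.5.** *If $a$ is useful, then for some $s\in\{2^{-1},\dots,2^{-\ell}\}$ the set $W_s=\{x\in Y:f_a(x)\ge s\}$ is nonempty and satisfies $\Psi(W_s)\ge B^2\Psi(Y)$.*

*Proof.* Let $c_s=|C\cap W_s|/|C_Y|$ and $v_s=|W_s|/|Y|$. Every $f\in[0,1]$ satisfies
$$f\le2^{-\ell}+\sum_{s}s\cdot\mathbf 1[f\ge s],$$
where the sum is over the $\ell$ thresholds. Apply this to $f_a(x)$ and average over $C_Y$. As $2^{-\ell}\le\eta$, we get $\sum_ss\,c_s\ge(A-1)\eta\ge A\eta/2$. So some $s$ has
$$s\,c_s\ge\frac{A\eta}{2\ell}=2B\eta.$$
In particular $W_s$ is nonempty. By (4) and Markov's inequality, $s^2v_s\le4\eta^2$. Hence $\Psi(W_s)/\Psi(Y)=c_s^2/v_s\ge B^2$. ■

We now bound the probability that Step 2 makes the right choices. It picks our $k$ with probability at least $1/K$, and then each $j<k$ with probability at least $1/K$. A uniform $a\in Y^j$ lies in $C_Y^j$ with probability $\rho^j\ge\rho^{k-1}$. Given a useful $a$, a suitable threshold is picked with probability at least $1/\ell$. By Claim 3.4 and a union bound, the second outcome has probability at least
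$$\frac{\rho^{k-1}}{K^2\ell}\sum_{j<k}\ \Pr_{a\in C_Y^j}[a\text{ is useful}]\ \ge\ \frac{\rho^k(\varepsilon^2/2)^k}{2K^2\ell}\ \ge\ \frac{\delta^K\eta^{2K}}{2K^2\ell}.$$
The last step uses $\varepsilon^2/2\ge\eta^2$, which follows from (1). Including the factor $1/2$ from Step 1, and using $4K^2\le4^K\le\eta^{-2K}$ and $\ell\le1/\eta$, we obtain the bound $(\delta\eta)^{5K}$. ■

### 3.2 Covering All Clusters (Proof of Theorem 1.3)

*Proof of Theorem 1.3.* Start with $Y=X$ and an empty list. While $|Y|\ge\tau\delta N$, do the following. Set $\delta_Y=\tau\delta N/|Y|$, which lies in $[\tau\delta,1]$. Run the algorithm of Theorem 1.2 on $Y$ with parameters $(\delta_Y,\varepsilon)$, and let $y$ be its output. If $|C_\eta(y)\cap Y|\ge\delta'N$, add $y$ to the list and delete $C_\eta(y)$ from $Y$. Otherwise stop.

Each listed point is a $(\delta',\eta)$-center of $X$ and deletes at least $\delta'N$ new points. So the list has at most $1/\delta'\le\varepsilon^{-pt-5}$ members, and the running time is as stated. By repeating each call $O(\log(1/\delta'))$ times and keeping the best output, we may assume that with probability at least $1-2^{-n}$, every call on a $(\delta_Y,\varepsilon)$-centered set succeeds.

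Suppose that some $(\delta,\varepsilon)$-center $z$ has at least $\tau\delta N$ points of its cluster in the final set $Y$. Then the last call was made on $Y$, and $Y$ is $(\delta_Y,\varepsilon)$-centered. That call returned $y$ with
$$|C_\eta(y)\cap Y|\ge\delta_Y^p\varepsilon^5|Y|=\delta_Y^{p-1}\varepsilon^5\,\tau\delta N\ge\delta'N,$$
so the procedure would not have stopped. Hence fewer than $\tau\delta N\le\tau|C_\varepsilon(z)|$ points of $C_\varepsilon(z)$ are left uncovered. ■

## 4 A Low-Degree Lower Bound (Proof of Theorem 1.4)

We plant a cluster, and choose the outliers so that they cancel its low-order Fourier coefficients. The following lemma provides the distribution of one point, for the center $z=(1,\dots,1)$.

**Lemma 4.1.** *Let $r\ge1$ be an integer, $n^{-1/2}\le\varepsilon\le1/2$, and $\lambda=\frac12(2e\varepsilon\sqrt n)^{-r}$. Let $G(x)=\prod_i(1+2\varepsilon x_i)$. There is a symmetric probability density $\phi$ on $\{-1,1\}^n$, relative to the uniform distribution, with $\phi\ge\lambda G$. Its common Fourier coefficient $\phi_j$ on sets of size $j$ satisfies*
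$$\phi_j=0\quad(1\le j\le r),\qquad\phi_j^2\le2\lambda^2(2\varepsilon)^{2j}+2(j/n)^j\quad(j>r).$$

*Proof of Theorem 1.4 using Lemma 4.1.* Choose $\kappa_0\in(\kappa,2)$ with $p(\kappa_0-1)<\kappa_0$. Then choose an even $r$ so large that
$$\kappa_0(r-2)>p\,r(\kappa_0-1)+b. \tag{7}$$
Set $\varepsilon=n^{-1/(2\kappa_0)}$, $N=n^{r/2}$ and $\delta=\lambda/2$. Then $\delta=\Theta(\varepsilon^{r(\kappa_0-1)})$. For large $n$ we have $\delta\ge\varepsilon^r$, so we may take $t=r$.

Under $\mathcal Q$ the $N$ points are independent and uniform. Under $\mathcal P$ we choose a uniform $z$, and the points are $z\circ\xi_1,\dots,z\circ\xi_N$, where the $\xi_a$ are independent with density $\phi$.

**Completeness:** Under the density $G$, the coordinates are independent with mean $2\varepsilon$. By $\phi\ge\lambda G$ and Lemma 2.3, each point lies in $C_\varepsilon(z)$ with probability at least $\lambda(1-e^{-n\varepsilon^2/2})\ge0.9\lambda$. These events are independent, and $\lambda N=\Theta(\varepsilon^{-r})\to\infty$. By Chebyshev's inequality, $|C_\varepsilon(z)|\ge\delta N$ with probability $1-o(1)$.

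**Soundness:** Fix $y$ and $n$ of the $N$ indices. By Lemma 2.3, applied to $n^2$ independent signs, the probability under $\mathcal Q$ that all these points lie in $C_{\varepsilon^\kappa}(y)$ is at most $\exp(-n^2\varepsilon^{2\kappa}/2)=\exp(-n^{2-\kappa/\kappa_0}/2)$. There are at most $2^nN^n=e^{O(n\log n)}$ choices, and $\kappa<\kappa_0$. So with probability $1-o(1)$ there is no $(n/N,\varepsilon^\kappa)$-center. By (7), $n/N=\varepsilon^{\kappa_0(r-2)}\le\delta^p\varepsilon^b$ for large $n$.

**Indistinguishability:** Let $D=\lfloor n^c\rfloor$. A multilinear monomial $\chi_S$ in the input bits is indexed by a tuple $S=(S_1,\dots,S_N)$ of subsets of $[n]$, and has degree $|S|=\sum_a|S_a|$. The monomials are orthonormal under $\mathcal Q$. By Cauchy–Schwarz, it suffices to show that
$$\Delta:=\sum_{0<|S|\le D}(\mathbb E_{\mathcal P}\chi_S)^2=o(1).$$

Call $S$ *even* if each coordinate belongs to an even number of the sets $S_a$. Averaging over $z$ shows that $\mathbb E_{\mathcal P}\chi_S=\prod_a\phi_{|S_a|}$ when $S$ is even, and that it vanishes otherwise.

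Fix the sizes $|S_a|$, with sum $J\le D$. Writing the sets one after another, each in increasing order, encodes an even $S$ as a word in $[n]^J$ in which every letter occurs an even number of times. Such a word is specified by a perfect matching of its positions and a letter for each pair. So there are at most $(Dn)^{J/2}$ even tuples with these sizes. Summing over the sizes, and using $\phi_0=1$,
$$\Delta\le(1+\omega)^N-1,\qquad\text{where}\quad\omega=\sum_{r<j\le D}(Dn)^{j/2}\phi_j^2.$$

Put $\alpha=4\varepsilon^2\sqrt{Dn}$ and $\beta=D^{3/2}/\sqrt n$. Since $\kappa_0<2$, we have $\varepsilon^2\sqrt n=n^{-\Omega(1)}$. So $\alpha,\beta\le1/2$ when $c$ is small, and Lemma 4.1 gives
$$\omega\le2\sum_{j>r}(\lambda^2\alpha^j+\beta^j)\le4\lambda^2\alpha^{r+1}+4\beta^{r+1}.$$
Since $N\lambda^2\le(\varepsilon^2\sqrt n)^{-r}$,
$$N\omega\le4\big(4\sqrt D\big)^{r+1}\varepsilon^2\sqrt n+\frac{4D^{3(r+1)/2}}{\sqrt n}.$$
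This is $o(1)$ for a small enough constant $c$, and so $\Delta\le e^{N\omega}-1=o(1)$. ■

We finish by constructing $\phi$.

*Proof of Lemma 4.1.* Let $G^{\le r}$ be the part of $G$ of degree at most $r$. Since $2\varepsilon\sqrt n\ge1$,
$$\|G^{\le r}\|_2^2=\sum_{j\le r}\binom nj(2\varepsilon)^{2j}\le e\,(2\varepsilon\sqrt n)^{2r}.$$
By Lemma 2.2, every $P$ of degree at most $r$ satisfies
$$|\mathbb E[GP]|\le\|G^{\le r}\|_2\,\|P\|_2\le\|P\|_1/\lambda.$$
By the Hahn–Banach theorem, the functional $P\mapsto\mathbb E[GP]$ extends to all functions with the same bound. That is, there is $h$ with $\|h\|_\infty\le1/\lambda$ whose Fourier coefficients agree with those of $G$ up to degree $r$. Averaging over coordinate permutations, we may take $h$ to be symmetric.

Let $\phi=\lambda G+(1-\lambda h)$. Then $\phi\ge\lambda G\ge0$, $\mathbb E\phi=1$, and $\phi_j=0$ for $1\le j\le r$. For $j>r$ we have $\phi_j=\lambda(2\varepsilon)^j-\lambda h_j$, where $h_j$ is the corresponding coefficient of $h$. Parseval's identity gives $\binom nj(\lambda h_j)^2\le1$, and $\binom nj\ge(n/j)^j$. The bound on $\phi_j^2$ follows. ■
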